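\documentclass[11pt, reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=blue]{hyperref}

\setlist[enumerate]{itemsep=2pt,topsep=3pt}
\setlist[enumerate,1]{label={\upshape (\roman*)}}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\too}{\stackrel{o}{\to}}
\newcommand{\TT}{\mathbb T}
\newcommand{\RR}{\mathbb R}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[A Short Proof of Optimality]{A Short Proof of Optimality for Regular
Dynamic Programs in Ordered Vector Space}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
    Stachurski and Peng proved four optimality theorems for abstract dynamic
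    programs in which greedy policies always exist and the value space is a
    countably chain complete subset of a countably Dedekind complete Riesz
    space. Under concavity or contraction conditions on the policy operators,
    the theorems give optimal policies, a unique solution to the Bellman
    equation, and monotone convergence of value and policy iteration from
    subsolutions. We prove all four directly from the definitions. One
    inequality shows that an order continuous concave self-map on $[0,b]$ with
    no fixed point on the lower perimeter is asymptotically order contracting,
    so the concave theorem is a special case of the contraction theorem. One
    squeeze then proves the contraction theorem, treating optimality and
    convergence together. It also shows that the order continuity assumption
    in that theorem is redundant.

    \smallskip
    \noindent \textbf{Subject classification.}
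    \emph{dynamic programming, fixed points, ordered vector spaces}
\end{abstract}

\maketitle

\section{Introduction}

Many sequential decision problems can be analyzed with no knowledge of their
states, actions or transition laws. It is enough to know how each policy turns
continuation values into current values. This point of view goes back to
\cite{denardo} and is developed at length in \cite{bertsekas}. In the
formulation of \cite{ss}, a dynamic program is just a family of order preserving
maps on a partially ordered set, one map for each policy.

\cite{sp} place this family in a Riesz space and obtain conditions for
optimality that can be checked in models with risk sensitivity, quantile
preferences or nonlinear discounting. Their main results, Theorems~5.1--5.4,
concern regular programs, meaning those in which greedy policies always exist.
The first treats order continuous concave operators on an interval $[0,b]$,
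under a boundary condition. The other three treat operators that contract in the
long run on a countably chain complete set. In each case an optimal policy
exists, the value function is the only solution to the Bellman equation,
Bellman's principle holds, and three standard algorithms converge from any
subsolution of that equation.

The proofs in \cite{sp} import most of the work. Optimality and convergence come
from Theorem~5.3 of \cite{ss}. The theory behind that result includes order
stability of the policy operators, order continuity of the Bellman operator, a
passage from Bellman fixed points to optimality, and comparisons between the
algorithms. For concave programs, uniqueness of lifetime values comes from a
second outside result, Theorem~1 of \cite{mm}.

Here we prove the four theorems at full strength, using no result from these
papers. Two observations make this possible.
\begin{enumerate}
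    \item \emph{The concave case is a contraction case.} Let $S$ be a concave,
        order preserving self-map on $[0,b]$ with a fixed point
        $p \geq \alpha b$, where $0 < \alpha \leq 1$. A one-line induction gives
        \begin{equation*}
            0 \leq S^n b - S^n 0 \leq (p - S^n 0)/\alpha .
        \end{equation*}
        Hence, if $S^n 0$ increases to $p$, all trajectories merge. No separate
        uniqueness theorem for concave maps is needed.
    \item \emph{Optimality and convergence are the same statement.} Let $T$ be
        the Bellman operator. Under the hypotheses of the contraction theorem,
        every sequence with $u_n \leq T u_n \leq u_{n+1}$ increases to the value
        of an optimal policy. The orbit of the least element then gives
        existence, constant sequences give uniqueness, and the orbits of the
        three algorithms give their convergence.
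\end{enumerate}
The second observation uses no continuity. As a result, order continuity can be
deleted from Theorem~5.2 of \cite{sp}. Their Remark~5.1 allows this when all
chains, including uncountable ones, have suprema and infima.

The closest earlier argument, and the shortest we know for conclusions of this
kind, is that of \cite{psy}. Their Theorem~3.3 already avoids order continuity.
Its proof takes a greedy policy at the monotone limit of the value iterates and
squeezes the limit onto the value of that policy, and we borrow this step. They
use it to produce a fixed point of $T$. Further arguments then identify the
fixed point with the value function, prove convergence of value iteration, and
transfer convergence to the other algorithms (their Theorem~3.2 and
Propositions~2.3 and~3.1). We run the squeeze on an arbitrary sequence as in
(ii), and against all policies at once, so that these stages become one. Their
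theorem also assumes that each policy operator is globally stable in a topology
with closed order, a hypothesis that would still have to be derived in the
present setting. On the other hand, it permits unbounded value spaces, which we
do not consider.

Our fixed point arguments have antecedents too. Obtaining a fixed point as the
limit of monotone iterates is due to \cite{kantorovich}. Comparing a fixed point
of a concave map with a multiple of another element is the classical method of
\cite{krasnoselskii} and \cite{du}, and the boundary condition is that of
\cite{mm}. \citet[Proposition~12]{ms} prove global order convergence for concave
recursive utility operators. They deduce it from uniqueness, assuming continuity
along both increasing and decreasing sequences. The inequality in (i), which we
have not seen elsewhere, comes before uniqueness and is used with increasing
sequences only. Finally, \cite{ks} showed, in metric and related spaces, that an
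order preserving asymptotic contraction has a fixed point once some orbit lies
below a subsolution. Lemma~\ref{l:fix} is an order convergence version of their
idea.

Sections~\ref{s:pre} and~\ref{s:adp} set out the definitions.
Section~\ref{s:fp} studies a single operator and Section~\ref{s:opt} proves the
optimality theorems. Section~\ref{s:ex} gives two examples concerning the
concave case.

\section{Preliminaries}\label{s:pre}

We adopt the terminology of \cite{sp}. Sequences are indexed by $n \geq 0$.

\subsection{Posets}

Let $(V, \leq)$ be a poset. The notation $v_n \uparrow v$ means that $(v_n)$ is
increasing and has supremum $v$ in $V$, and $v_n \downarrow v$ is defined
dually. We call $V$ \textbf{countably chain complete} if it has a least element
$\bot$, a greatest element $\top$, and suprema and infima for all countable
chains. A map $S \colon V \to V$ is \textbf{order preserving} if $Sv \leq Sw$
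whenever $v \leq w$, and \textbf{order continuous} if $v_n \uparrow v$ implies
$Sv_n \uparrow Sv$. The second property implies the first, as the sequence
$v, w, w, \ldots$ shows.

\subsection{Ordered Vector Space}\label{ss:ovs}

Let $E$ be a \textbf{Riesz space}, that is, a real ordered vector space which is
a lattice, and put $|v| := v \vee (-v)$. We write $v_n \too v$ if
$|v_n - v| \leq d_n$ for some sequence $d_n \downarrow 0$ in $E$. A linear
operator on $E$ is \textbf{positive} if it is order preserving. In particular,
order continuous linear operators are positive.

The space $E$ is \textbf{countably Dedekind complete} if each interval
$[a,b] := \{v \in E : a \leq v \leq b\}$ with $a \leq b$ is countably chain
complete. Two elementary facts about such spaces will be used. First, the
supremum of a sequence in $[a,b]$ is also its supremum in $E$, because any upper
bound $z \in E$ yields the upper bound $z \wedge b \in [a,b]$. The same goes for
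infima. Second, $\rho^n c \downarrow 0$ when $c \geq 0$ and $0 \leq \rho < 1$,
because the infimum $z$ of this sequence satisfies $z = \rho z$.

\section{Abstract Dynamic Programs}\label{s:adp}

The concepts in this section are due to \cite{ss}.

\subsection{Definition and Properties}

An \textbf{abstract dynamic program} (ADP) $(V, \TT)$ consists of a poset $V$
and a nonempty family $\TT = \{T_\sigma : \sigma \in \Sigma\}$ of order
preserving self-maps on $V$. The indices $\sigma$ are the \textbf{policies}. A
policy $\sigma$ is \textbf{$v$-greedy} if $T_\sigma v$ is the greatest element
of $\{T_\tau v : \tau \in \Sigma\}$, and the ADP is \textbf{regular} if every
$v \in V$ has such a policy. In that case we denote the greatest element by $Tv$
and call $T$ the \textbf{Bellman operator}. Thus $T_\sigma v \leq Tv$, with
equality exactly when $\sigma$ is $v$-greedy. The map $T$ is order preserving:
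if $v \leq w$ and $\sigma$ is $v$-greedy, then
$Tv = T_\sigma v \leq T_\sigma w \leq Tw$. The \textbf{Bellman equation} is
$Tv = v$.

\subsection{Optimality}

The ADP is \textbf{well-posed} if every $T_\sigma$ has exactly one fixed point
$v_\sigma$ in $V$. A policy $\sigma$ is then \textbf{optimal} if
$v_\tau \leq v_\sigma$ for all $\tau \in \Sigma$, in which case $v_\sigma$
equals the \textbf{value function} $v^* := \bigvee_\tau v_\tau$. The
\textbf{fundamental optimality properties} of a regular, well-posed ADP are the
following:
\begin{enumerate}
    \item[(B1)] some policy is optimal,
    \item[(B2)] $v^*$ solves the Bellman equation and no other element of $V$
        does, and
    \item[(B3)] a policy is optimal if and only if it is $v^*$-greedy
        (Bellman's principle).
\end{enumerate}

\subsection{Algorithms}

Given a regular, well-posed ADP, select a $v$-greedy policy $\sigma$ for each
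$v \in V$ and put
\begin{equation*}
    W_m v := T_\sigma^m v \quad (m \geq 1)
    \qquad \text{and} \qquad
    H v := v_\sigma .
\end{equation*}
Iteration with $T$, $W_m$ and $H$ is known, respectively, as \textbf{value
function iteration} (VFI), \textbf{optimistic policy iteration} (OPI) and
\textbf{Howard policy iteration} (HPI). Let $V_U := \{v \in V : v \leq Tv\}$ be
the set of subsolutions. The algorithm with operator $A$ \textbf{converges} if
$A^n v \uparrow v^*$ for every $v \in V_U$. For OPI this is required for every
$m$.

\section{Fixed Point Results}\label{s:fp}

In this section, $V$ is a countably chain complete subset of a Riesz space $E$
and $S$ is an order preserving self-map on $V$. The map $S$ is
\textbf{asymptotically order contracting} if $|S^n v - S^n w| \too 0$ for all
$v, w \in V$. Only the two extreme orbits matter here. Indeed, $S^n \bot$
increases, $S^n \top$ decreases, and every other orbit lies between them. So $S$
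is asymptotically order contracting if and only if
\begin{equation}\label{eq:gap}
    g_n := S^n \top - S^n \bot \downarrow 0 \quad \text{in } E.
\end{equation}

\subsection{Concavity and Fixed Points}

Let $V = [0,b]$, where $b \geq 0$ and $b \neq 0$. The \textbf{lower perimeter}
$\partial V$ consists of those $v \in V$ for which no $\alpha > 0$ satisfies
$\alpha b \leq v$. As usual, $S$ is \textbf{concave} if
$\alpha Sv + (1-\alpha) Sw \leq S(\alpha v + (1-\alpha) w)$ for all $v, w \in V$
and $\alpha \in [0,1]$.

\begin{lemma}\label{l:concave}
    Let $E$ be countably Dedekind complete and let $V = [0,b]$. If $S$ is order
    continuous and concave, and has no fixed point in $\partial V$, then $S$ is
    asymptotically order contracting.
\end{lemma}

\begin{proof}
    The sequence $S^n 0$ increases to some $p \in V$, and $Sp = p$ by order
    continuity. Hence $p \notin \partial V$, so $\alpha b \leq p$ for some
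    $\alpha \in (0,1]$. This is the case $n = 0$ of
    \begin{equation}\label{eq:key}
        \alpha S^n b + (1-\alpha) S^n 0 \leq p .
    \end{equation}
    If \eqref{eq:key} holds at $n$, then it holds at $n+1$, since
    \begin{equation*}
        \alpha S^{n+1} b + (1-\alpha) S^{n+1} 0
        \leq S \bigl( \alpha S^n b + (1-\alpha) S^n 0 \bigr)
        \leq Sp = p .
    \end{equation*}
    Rearranging \eqref{eq:key} gives
    $0 \leq g_n \leq (p - S^n 0)/\alpha \downarrow 0$.
\end{proof}

\subsection{Asymptotic Contractions and Fixed Points}

The next lemma contains everything that we need to know about an individual
policy operator.

\begin{lemma}\label{l:fix}
    If $S$ is asymptotically order contracting, then
    $\bar v := \bigvee_n S^n \bot$ is the only fixed point of $S$ in $V$, and,
    for $u \in V$,
    \begin{equation}\label{eq:comp}
        u \leq Su \implies u \leq \bar v .
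    \end{equation}
\end{lemma}

\begin{proof}
    If $u \leq Su$, then $u \leq S^n u \leq S^n \top$, so $u - \bar v \leq g_n$
    for all $n$. By \eqref{eq:gap}, this proves \eqref{eq:comp}. Next,
    $S^n \bot \leq S^{n+1} \bot \leq S \bar v$ for all $n$, so
    $\bar v \leq S \bar v$. Hence \eqref{eq:comp} applies to $u = S \bar v$ and
    gives $S \bar v = \bar v$. Any fixed point lies above every $S^n \bot$, and
    hence above $\bar v$. It also lies below $\bar v$, by \eqref{eq:comp}.
\end{proof}

We call $S$ \textbf{absolutely order contracting} if some positive linear
operator $K$ on $E$ satisfies $|Sv - Sw| \leq K|v-w|$ and $K^n |v-w| \too 0$ for
all $v, w \in V$. (\cite{sp} make the stronger demand that $K$ be order
continuous.)

\begin{lemma}\label{l:abs}
    If $S$ is absolutely order contracting, then it is asymptotically order
    contracting.
\end{lemma}

\begin{proof}
    We have $g_{n+1} \leq K g_n$, and so $0 \leq g_n \leq K^n g_0 \too 0$.
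\end{proof}

\subsection{Affine Maps}

Like Lemma~\ref{l:abs}, the following is a routine computation that also appears
in \cite{sp}.

\begin{lemma}\label{l:affine}
    Let $E$ be countably Dedekind complete and let $Sv = r + Kv$, where
    $r \in E$ and $K$ is a positive linear operator on $E$. Suppose that
    $|r| \leq e$ and $Ke \leq \rho e$, where $e \in E$ and $0 \leq \rho < 1$.
    With $c := e/(1-\rho)$, the map $S$ is an asymptotically order contracting
    self-map on $[-c,c]$.
\end{lemma}

\begin{proof}
    Since $Sc \leq e + \rho c = c$ and $S(-c) \geq -e - \rho c = -c$, the
    interval is invariant. On this interval,
    $0 \leq g_n = 2K^n c \leq 2 \rho^n c \downarrow 0$.
\end{proof}

\section{Optimality}\label{s:opt}

We first prove one theorem for contracting programs and then read off the four
results of \cite{sp}.

\subsection{Order Contracting ADPs}

No continuity is assumed in the following result.

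\begin{theorem}\label{t:main}
    Let $(V, \TT)$ be a regular ADP, where $V$ is a countably chain complete
    subset of a Riesz space $E$. If every $T_\sigma$ is asymptotically order
    contracting, then
    \begin{enumerate}
        \item $(V, \TT)$ is well-posed and satisfies {\upshape (B1)--(B3)}, and
        \item each of VFI, OPI and HPI converges.
    \end{enumerate}
\end{theorem}

\begin{proof}
    By Lemma~\ref{l:fix}, the ADP is well-posed, with
    $v_\tau = \bigvee_n T_\tau^n \bot$ for each $\tau \in \Sigma$. Call a
    sequence $(u_n)$ in $V$ \emph{improving} if
    \begin{equation*}
        u_n \leq T u_n \leq u_{n+1} \quad \text{for all } n .
    \end{equation*}
    Take any such sequence, let $w$ be its supremum, and let $\sigma$ be
    $w$-greedy. From $u_n \leq T u_n \leq Tw$ we get $w \leq Tw = T_\sigma w$,
    so $w \leq v_\sigma$ by \eqref{eq:comp}. For any policy $\tau$, we have
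    $\bot \leq u_0$ and $T_\tau u_n \leq u_{n+1}$, so $T_\tau^n \bot \leq u_n$
    by induction. Taking suprema, we arrive at
    \begin{equation}\label{eq:squeeze}
        v_\tau \leq w \leq v_\sigma \quad \text{for all } \tau \in \Sigma .
    \end{equation}
    Thus $\sigma$ is optimal, $w = v_\sigma = v^*$, and
    $Tv^* = T_\sigma v_\sigma = v^*$. In particular, \emph{every improving
    sequence increases to $v^*$}.

    (i) The sequence $(T^n \bot)$ is improving, so (B1) holds and $Tv^* = v^*$.
    If $Tv = v$, then the constant sequence $v, v, \ldots$ is improving, so
    $v = v^*$. This is (B2). As for (B3), a policy $\tau$ is $v^*$-greedy if and
    only if $T_\tau v^* = v^*$, that is, if and only if $v_\tau = v^*$.

    (ii) Let $v \in V_U$ and let $\tau$ be the selected $v$-greedy policy. Then
    $v \leq T_\tau v$, so $v \leq v_\tau$ by \eqref{eq:comp}. Applying $T_\tau$
    repeatedly to both inequalities gives
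    \begin{equation*}
        Tv = T_\tau v \leq T_\tau^2 v \leq \cdots \leq v_\tau .
    \end{equation*}
    Hence each $u \in \{Tv, W_m v, Hv\}$ satisfies
    $Tv \leq u \leq T_\tau u \leq Tu$. In particular, $u$ lies in $V_U$ again.
    The orbits of $v$ under $T$, $W_m$ and $H$ are therefore improving, so they
    increase to $v^*$.
\end{proof}

\begin{remark}
    The limits in Theorem~\ref{t:main} are suprema in $E$ as well as in $V$,
    even if $V$ is not an interval. Indeed, if $\sigma$ is optimal and $(u_n)$
    is improving, then
    $0 \leq v^* - u_n \leq T_\sigma^n \top - T_\sigma^n \bot \downarrow 0$.
    Note also that a sequence remains improving if the algorithm, the step size
    $m$ or the selection of greedy policies changes from one iteration to the
    next.
\end{remark}

\subsection{Concave, Absolutely Contracting and Affine ADPs}

Cases (a)--(d) below contain Theorems~5.1--5.4 of \cite{sp}, in that order. Case
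(a) has exactly their hypotheses. Case (b) omits their order continuity
assumption, and in (c) and (d) the linear operators need only be positive.

\begin{theorem}[Stachurski and Peng]\label{t:sp}
    Let $E$ be a countably Dedekind complete Riesz space. Conclusions
    {\upshape (i)} and {\upshape (ii)} of Theorem~\ref{t:main} hold for a
    regular ADP $(V, \TT)$ with $V \subset E$ in each of these cases:
    \begin{enumerate}[label={\upshape (\alph*)}]
        \item $V = [0,b]$ with $0 \leq b \neq 0$, and every $T_\sigma$ is order
            continuous, concave, and without fixed points in $\partial V$;
        \item $V$ is countably chain complete and every $T_\sigma$ is
            asymptotically order contracting;
        \item $V$ is countably chain complete and every $T_\sigma$ is
            absolutely order contracting.
    \end{enumerate}
    In addition, $(V, \TT)$ is a regular ADP satisfying the same conclusions
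    when
    \begin{enumerate}[label={\upshape (\alph*)}, start=4]
        \item $(E, \TT)$ is a regular ADP with
            $T_\sigma v = r_\sigma + K_\sigma v$ and each $K_\sigma$ positive
            and linear, there are $e \in E$ and $\rho \in [0,1)$ with
            $|r_\sigma| \leq e$ and $K_\sigma e \leq \rho e$ for all $\sigma$,
            and $V = [-e/(1-\rho), \, e/(1-\rho)]$.
    \end{enumerate}
\end{theorem}

\begin{proof}
    In case (d), Lemma~\ref{l:affine} shows that each $T_\sigma$ maps $V$ into
    itself. Greedy policies are unaffected by restriction to $V$, so $(V, \TT)$
    is a regular ADP. In all four cases $V$ is countably chain complete, either
    by assumption or because it is an interval in $E$. Every $T_\sigma$ is
    asymptotically order contracting, by Lemma~\ref{l:concave} in case (a), by
    assumption in (b), by Lemma~\ref{l:abs} in (c), and by Lemma~\ref{l:affine}
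    in (d). Hence Theorem~\ref{t:main} applies.
\end{proof}

\section{Examples}\label{s:ex}

Both examples below have a single policy, so regularity is automatic. The first
shows that the hypotheses of the concave theorem do not force uniform
convergence.

\begin{example}\label{ex:shift}
    Let $E = \ell^\infty$ with the coordinatewise order, let
    $b = (1, 1, \ldots)$, and define $S$ on $[0,b]$ by
    $Sv = (1, v_0, v_1, \ldots)$. This map is affine and order continuous, and
    its only fixed point is $b$, so case (a) of Theorem~\ref{t:sp} applies. The
    sequence $S^n 0$ consists of $n$ ones followed by zeros. Hence
    $\|g_n\|_\infty = 1$ for all $n$, although $g_n \downarrow 0$. Moreover, the
    condition in \cite{du} that $S0 \geq \varepsilon b$ for some
    $\varepsilon > 0$ fails for $S$ and for all of its powers.
\end{example}

Order continuity entered our argument once, to obtain $Sp = p$ in
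Lemma~\ref{l:concave}. The second example shows that it cannot be dropped from
case (a).

\begin{example}
    With $S$ and $b$ as in Example~\ref{ex:shift}, let $V = [0,b] \times [0,1]$,
    an interval in $\ell^\infty \times \RR$, and put
    $\hat S(v, t) := (Sv, \, \inf_k v_k)$. This map is concave and order
    preserving. Its only fixed point is the greatest element $(b, 1)$, which is
    not in $\partial V$. However, $\hat S^n(0,0) = (S^n 0, 0) \uparrow (b, 0)$,
    so VFI does not converge.
\end{example}

\section{Conclusion}

Each of the four sets of hypotheses in \cite{sp} makes the gap between the
highest and lowest orbits of every policy operator decrease to zero. For a
regular ADP on a countably chain complete set, this property alone yields the
squeeze \eqref{eq:squeeze}, and with it both optimality and convergence.
Concavity and order continuity are needed only to close the gap, which they do
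through inequality \eqref{eq:key}.

\end{document}
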